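# Interpolation Pins the Signal: Exact Limits of Group Robustness in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance tempering makes interpolating classifiers respond to minority groups. Its authors left open whether the inductive bias of regression models can be modified to the same end. We answer this question for linear predictors on data made of a fixed number of signal features and isotropic Gaussian noise in dimension $d$.

When the signal directions are random and unknown, we determine the limiting worst-group risk of the best possible learner that fits $n$ examples exactly and may use $m=O(d)$ further examples freely. For $m=0$, no learner improves on minimum-norm interpolation, even with group labels. For growing $m$, the optimum is the value of an explicit convex program, and an efficient estimator attains it. When $d\gg n$, the transition from no gain to full robustness occurs at $m\asymp n^2/d$. The free examples can be minority examples with shifted targets, or can be unlabeled.

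When the signal directions are known, we show that every fixed regularizer, combined with any group-wise transformation of the labels, can lose a factor arbitrarily close to $(1+p^{-1/2})^2/4$, where $p$ is the minority fraction. This is exactly the worst-case factor of plain minimum-norm interpolation for $d\gg n$.

## 1 Introduction

A model that fits all of its training data can be accurate on average and still fail on a rare group [2]. Upweighting that group does little once the training error is zero [3, 4]. For classification, Lu, Ji, Izzo and Ying [1] proposed *importance tempering*, which multiplies the output on group $g$ by a temperature $f[g]$ inside the loss. Training then asks for the margin $1/f[g]$ on that group. Since many margins are compatible with the same labels, the decision boundary can move while every training point stays correctly classified.

Regression has no margins, and [1] closes by asking how to modify the inductive bias of regression models for imbalanced data. There seems to be ample room. With $d$ features and $n$ examples, the interpolators form an affine space of dimension $d-n$. For $d\gg n$, this space contains predictors with nearly optimal worst-group risk: one takes the robust coefficients on the signal and fits the residuals with noise features.

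We show how far this can be carried out, in a regression version of the signal-plus-noise model of [1, 2] with linear predictors. If the signal directions must be learned, no algorithm can find these robust interpolators. The fitted values on the observed inputs already determine the signal coefficients. Those coefficients can be moved only through examples on which the predictor is left free, and we compute the exact cost of moving them. If the signal directions are known, a second obstruction applies to every method that consists of a fixed regularizer and group-wise temperatures.

### 1.1 Related Works

**Reweighting and Group-Dependent Targets.** Zhai et al. [4] proved that reweighted gradient descent on the squared loss reaches the same interpolator as unweighted training, for linear models and in a wide-network limit. Mirror descent selects the interpolator closest to its initialization in Bregman divergence [5]. These results identify the limits of particular algorithms and leave open whether another algorithm does better. Maity et al. [6] study the minority risk of ridgeless regression. For classification, group-dependent margins are analyzed in [1, 7, 8]. Lai and Muthukumar [9] find the error exponents, up to constants, of minimum-norm interpolation with group-rescaled labels when $d\gtrsim n^2\log n$.

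**Lower Bounds for All Interpolators.** The closest work is by Wald et al. [10]. They exhibit Gaussian mixtures on which every learner that separates the data with a prescribed margin has robust error at least $1/2$. We borrow their idea of drawing the signal directions at random. Our result concerns regression and gives the exact optimal value for general signal distributions, including the amount of relaxation that removes the obstruction.

Muthukumar et al. [11] showed that every interpolator pays order $n/d$ for fitting noise, which corresponds to one term in our formula. Oravkin and Rebeschini [12] derive an optimal interpolator for average risk that uses the population covariance. Cheng et al. [13] compute the Bayesian cost of the opposite constraint, a training error bounded from below. Lower bounds from rotation invariance are classical [14]. In Section 4 we rotate the examples instead of the features.

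### 1.2 Our Contributions

All results are for linear predictors in the model of Section 2.1.

- For random unknown signal directions, we find the exact asymptotic worst-group risk of the best learner that interpolates $n$ examples and has $m$ free examples (Theorem 1). The lower bound holds for all learners, and a convex program computed from the data attains it.
- In the same setting, we show that approximate interpolation offers no way around the bound. We find the exact trade-off between training error and worst-group risk for $d\gg n$. For bounded signals, misfitting $o(n^2/d)$ adaptively chosen examples gains nothing (Theorem 2).
- For known signal directions, we show that no fixed regularizer and no group-wise temperatures improve the worst-case approximation factor of minimum-norm interpolation. We compute this factor exactly for $d\gg n$ (Theorem 3).

## 2 Tempering for Regression

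### 2.1 Problem setup

Fix a signal dimension $k$ and finitely many groups. Group $g$ has a distribution of signal–label pairs $(s,y)\in\mathbb R^k\times\mathbb R$ with finite second moments and $\mathbb E_g[ss^\top]\succ0$. The observed input is
$$
x=Ms+\xi\in\mathbb R^d,\qquad \xi\sim\mathcal N(0,I_d/d),
$$
with $\xi$ independent of everything else. The matrix $M\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,1/d)$ entries and is shared by all examples. Its columns are the signal directions, and they are nearly orthonormal. Taking $s$ to consist of a core and a spurious feature gives a randomly oriented version of the model in [1, Section 4.2].

Define
$$
L_g(\theta)=\mathbb E_g(y-\theta^\top s)^2,\qquad L_{\rm wg}=\max_gL_g,\qquad \mathrm{OPT}=\min_\theta L_{\rm wg}(\theta).
$$
The worst-group risk of the predictor $x\mapsto w^\top x$ is
$$
\mathcal R(w)=\max_g\mathbb E_g(y-w^\top x)^2=L_{\rm wg}(M^\top w)+\|w\|^2/d .
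$$

The training set has $T=n+m$ independent examples with prescribed groups. The first $n$ are *fitted*: the output must satisfy $X_0w=y_0$, where $X_0$ and $y_0$ hold their inputs and labels. The other $m$, with inputs $X_1$, are *free*. They impose no constraint and may or may not be labeled.

We write $X\in\mathbb R^{T\times d}$ and $S\in\mathbb R^{T\times k}$ for all inputs and all signals, and $S_0,S_1$ for the two blocks of $S$. A *learner* is any measurable, possibly randomized, map from the training inputs, labels and group labels to $w$. It may know the group distributions. It does not see $M$, except in Section 4.

**Assumption 1.** We have $n\to\infty$, $d>n$, $m=O(d)$, and
$$
\frac n{d-n}\to\rho\in[0,\infty),\qquad \frac{n^2}{m(d-n)}\to\kappa\in[0,\infty],
$$
where $\kappa=\infty$ if $m=0$. The number of labeled examples in each group tends to infinity. The group proportions among the fitted examples converge. If $\kappa<\infty$, then $m\to\infty$ and the group proportions among the free examples also converge.

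Let $L_0$ and $\Sigma$ be the squared loss and the matrix $\mathbb E[ss^\top]$ under the limiting mixture of the fitted examples. Let $\theta_0$ minimize $L_0$, so that $\theta_0$ is the pooled least-squares coefficient. Let $\Sigma'$ be the matrix $\mathbb E[ss^\top]$ under the limiting mixture of the free examples. We write $\|v\|_B^2=v^\top Bv$.

**Remark 1.** Inserting a temperature into the squared loss gives $(f[g_i]\,w^\top x_i-y_i)^2$, whose zeros interpolate the targets $y_i/f[g_i]$. With temperature one on the majority, this is a learner for which the majority is fitted and the minority is free. Our framework also allows every other way of altering the minority targets.

### 2.2 Fitted values determine the signal

Put
$$
\bar\theta(w)=(I+S^\top S)^{-1}S^\top Xw,\qquad \bar{\mathcal R}(w)=L_{\rm wg}(\bar\theta(w))+\|w\|^2/d. \tag{1}
$$
Thus $\bar\theta(w)$ is the ridge regression of the fitted values $Xw$ on the signals.

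**Lemma 1.** Under Assumption 1, the output $w$ of any learner satisfies
$$
\mathcal R(w)=\big(1+O_P(n^{-1/2})\big)\,\bar{\mathcal R}(w).
$$
This remains true if the learner is also given $S$.

The proof is in Appendix A. The lemma explains why the $d-n$ spare dimensions do not help. If $m=0$, then $Xw=y_0$, so $\bar\theta(w)$ is the same for all interpolators. A robust interpolator must be correlated with the error in the best estimate of $M$, and a learner cannot arrange this.

## 3 Group Robustness with Unknown Signal Directions

### 3.1 The Optimal Worst-Group Risk

For $\kappa<\infty$, define
$$
V(\rho,\kappa)=\min_{\theta\in\mathbb R^k}\Big\{L_{\rm wg}(\theta)+\rho\,L_0(\theta)+\kappa\,\|\Sigma(\theta-\theta_0)\|^2_{\Sigma'^{-1}}\Big\}, \tag{2}
$$
and set $V(\rho,\infty)=L_{\rm wg}(\theta_0)+\rho L_0(\theta_0)$.

Our estimator applies group distributionally robust optimization [15] to denoised inputs, subject to interpolating the raw ones. Let $\hat P$ project onto the top $k$ eigenvectors of $XX^\top$, and let $I_g$ be the set of labeled examples in group $g$. Define
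$$
\hat{\mathcal R}(w)=\max_g\frac1{|I_g|}\sum_{i\in I_g}\big(y_i-(\hat PXw)_i\big)^2+\frac{\|w\|^2}d,\qquad
\hat w=\operatorname*{arg\,min}_{X_0w=y_0}\hat{\mathcal R}(w). \tag{3}
$$
This is a convex program that uses only the data and $k$. Its solution lies in the row space of $X$. It is therefore a minimum-norm interpolator whose targets equal the labels on the fitted examples and are chosen by (3) on the free ones.

**Theorem 1.** Let Assumption 1 hold.

**(a)** For every learner whose output satisfies $X_0w=y_0$ and every $\varepsilon>0$,
$$
\mathbb P\big(\mathcal R(w)\ge V(\rho,\kappa)-\varepsilon\big)\to1 .
$$

**(b)** The estimator (3) satisfies $\mathcal R(\hat w)\to V(\rho,\kappa)$ in probability. If $\kappa=\infty$, so does the minimum-norm solution of $X_0w=y_0$.

**(c)** Suppose that, instead of $m\to\infty$, we have a fixed number $m\ge k$ of free examples from fixed groups, whose signals span $\mathbb R^k$ almost surely. If $d/n^2\to\infty$, then $\mathcal R(\hat w)\to\mathrm{OPT}$ in probability.

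The proof is in Appendix B. In (2), the term with $\rho$ is the cost of memorizing the residuals of $\theta$. The term with $\kappa$ is the cost of moving the signal coefficients away from $\theta_0$. We describe three consequences.

**Exact interpolation.** With $m=0$, minimum-norm interpolation is asymptotically optimal among all interpolating learners. This holds however fast $d$ grows, and even if the learner knows the groups and their distributions. Group labels can be worth a great deal without the constraint: for $\rho=0$, the ratio $L_{\rm wg}(\theta_0)/\mathrm{OPT}$ can approach $(1+p^{-1/2})^2/4$ when the minority fraction is $p$ (Appendix D).

**Altering the minority targets.** Let the majority be fitted and the minority be free, with $n_{\min}\le n_{\rm maj}$. Then $\kappa$ is the limit of
$$
\frac{n_{\rm maj}^2}{n_{\min}(d-n_{\rm maj})},
$$
and $\rho\le\kappa$. Suppose that $\theta_0$ does not already minimize $L_{\rm wg}$. Then (2) equals $\mathrm{OPT}$ exactly when $\kappa=0$. A learner that fits the majority can therefore be asymptotically optimal for the worst group if and only if $d\gg n_{\rm maj}^2/n_{\min}$.

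For example, let $y=\pm1$ be uniform and $s=(y+\sigma z,\,a)$, where $z$ is standard normal, $a=y$ on the majority and $a=-y$ on the minority. Then $\theta_0=(0,1)$ and $\mathrm{OPT}=\sigma^2/(1+\sigma^2)$. Evaluating (2) at $\theta=(1/(1+\sigma^2),0)$ gives $V(0,\kappa)\le(1+\kappa)\,\mathrm{OPT}$. In contrast, $V(0,\infty)=4$, however small $\sigma$ is.

**Unlabeled examples.** Let all labeled examples be fitted, and let the free examples be unlabeled with the same group proportions. Then $\Sigma'=\Sigma$, and
$$
V(0,\kappa)=\min_\theta\big\{L_{\rm wg}(\theta)+\kappa\|\theta-\theta_0\|_\Sigma^2\big\}.
$$
This is the Moreau envelope of the worst-group loss, evaluated at the pooled solution. For $d\gg n$, full robustness is thus compatible with zero training error once the learner has a growing number $m\gg n^2/d$ of unlabeled inputs. By part (c), $k$ of them suffice when $d\gg n^2$ and their signals span $\mathbb R^k$.

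### 3.2 Approximate Interpolation

A learner could instead accept a small training error, or decide for itself which examples to misfit. The next theorem covers both options.

**Theorem 2.** Let Assumption 1 hold with $m=0$, and drop the constraint $X_0w=y_0$. Fix $\varepsilon>0$.

**(a)** For $\tau>0$, let
$$
W(\tau)=\min\{L_{\rm wg}(\theta):\ L_0(\theta)-L_0(\theta_0)\le\tau\}.
$$
Every learner with $\|Xw-y_0\|^2\le n\tau$ has $\mathcal R(w)\ge W(\tau)-\varepsilon$ with probability tending to one. If $d/n\to\infty$, the minimizer of $\hat{\mathcal R}$ under this constraint has risk tending to $W(\tau)$ in probability.

**(b)** Suppose that the signals are bounded. Every learner that fits all but at most $\ell$ examples exactly, where $\ell=o(n^2/d)$, has $\mathcal R(w)\ge L_{\rm wg}(\theta_0)-\varepsilon$ with probability tending to one. The exceptional examples may depend on the data.

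The proof is in Appendix C. To reach the signal coefficient $\theta$, a learner needs training error at least $L_0(\theta)-L_0(\theta_0)$. This is also the extra training loss that a model with only the $k$ signal features would pay. Overparameterization does not reduce it.

## 4 Group Robustness with Known Signal Directions

The previous lower bounds use the learner's ignorance of $M$. A sparsity penalty or a well-chosen anisotropic norm might encode such knowledge. We now reveal $M$ and take $m=0$.

A *moment learner* may use $M$, the labels and the group labels arbitrarily. It sees the inputs only through $X^\top X$ and the vectors $X^\top t$, where $t_i=\psi(y_i,g_i)$ for arbitrary functions $\psi$. For $d\ge n$, the matrix $X$ has full row rank almost surely, and
$$
\{w:Xw=t\}=\{w:X^\top Xw=X^\top t\}.
$$
The class therefore contains every rule of the form
$$
\operatorname*{arg\,min}_w\ \Omega(w)\quad\text{subject to}\quad w^\top x_i=\psi(y_i,g_i)\ \text{ for all }i, \tag{4}
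$$
with ties broken using only the feasible set. The regularizer $\Omega$ need not be convex and may depend on $M$ and on the group sizes. It is fixed in the sense that it does not depend on the sampled inputs or on the unknown group distributions.

The temperatures of Remark 1 are a special case of (4). So are the interpolating limits of mirror descent from a fixed initialization with any example weights, since these limits are Bregman projections onto the feasible set [5].

**Theorem 3.** Consider two groups with limiting proportions $1-p$ and $p$, where $0<p\le1/2$, and let
$$
F(p)=\tfrac14\big(1+p^{-1/2}\big)^2 .
$$

**(a)** If $d/n\to\infty$, then on every problem the risk of minimum-norm interpolation converges in probability to a value at most $F(p)\,\mathrm{OPT}$.

**(b)** Fix $\varepsilon>0$, any sequence $d=d(n)\ge n$ and any moment learner. There is a problem with $k=2$, labels $\pm1$ and $\mathrm{OPT}>0$ on which
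$$
\limsup_{n\to\infty}\ \mathbb P\big(\mathcal R(w)\ge(F(p)-\varepsilon)\,\mathrm{OPT}\big)\ge\tfrac12 .
$$

The proof is in Appendix D. In the hard problem, one feature equals the label plus mild noise on both groups. The other is nearly exact on the majority and very noisy on the minority. The two features have nearly the same pooled second moments and nearly the same mean in every label–group cell. A moment learner cannot tell which is which.

**Discussion.** For $d\gg n$, group-wise temperatures with the best fixed regularizer have exactly the worst-case factor of doing nothing. On the same problems, estimator (3) with the minority free attains $\mathrm{OPT}$, because $p$ is fixed and hence $\rho=\kappa=0$. The difference is that its target shifts depend on the individual inputs.

## 5 Discussion and Future Works

For linear predictors in this model, the question in [1] has an exact answer. With unknown signal directions, changing which interpolator is selected gains nothing. With known directions, a fixed regularizer and group-wise temperatures gain nothing in the worst case. Input-dependent targets on free examples do help, by exactly the amount in (2).

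The proofs use a fixed signal dimension and Gaussian noise that is isotropic and common to all groups. Anisotropic noise and growing $k$ remain open. Theorem 3 does not cover regularizers tuned on additional labeled data. We also make no claim about neural networks. An unrestricted nonlinear predictor can interpolate by adding narrow bumps at the training points, so an extension would have to constrain the architecture or the training procedure.

## Appendix A: Preliminaries and Proof of Lemma 1

Matrix norms are operator norms. We use three standard facts.

- **(F1)** [16, Theorem 4.6.1] If $Z$ is a $q\times d$ matrix of independent standard normals, then $\|ZZ^\top/d-I\|=O_P(\sqrt{q/d}+q/d)$.
- **(F2)** [17, Theorem 3.2.11] If in addition $q\le d$, and $U$ is a fixed $q\times j$ matrix with orthonormal columns, then $(U^\top(ZZ^\top)^{-1}U)^{-1}$ is Wishart with identity scale and $d-q+j$ degrees of freedom.
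- **(F3)** [18] Let $B\succeq0$ have rank $k$ and smallest nonzero eigenvalue $\gamma$. If $E$ is symmetric and $\|E\|\le\gamma/4$, the projectors onto the top $k$ eigenvectors of $B$ and of $B+E$ differ in norm by at most $2\|E\|/\gamma$.

Write $X=SM^\top+\Xi$. The pair $(M,\Xi)$ is independent of the signals and labels. By the law of large numbers, all eigenvalues of $S^\top S$ lie in $[cT,CT]$ with probability tending to one, for constants $c,C>0$. Each $\sqrt{L_g}$ is Lipschitz. Since $\mathbb E_g[ss^\top]\succ0$, we also have
$$
\|\theta\|\le C\big(1+\sqrt{L_g(\theta)}\big). \tag{5}
$$

**Proof of Lemma 1.** Condition on the signals and labels. The $j$-th column of $X$ is $SM_j+\Xi_{\cdot j}$, where $M_j\sim\mathcal N(0,I_k/d)$ is the $j$-th row of $M$ and $\Xi_{\cdot j}\sim\mathcal N(0,I_T/d)$. These vectors are independent over $j$. Given $X$ as well, the rows of $M$ are therefore independent with
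$$
M_j\sim\mathcal N\Big((I+S^\top S)^{-1}S^\top X_{\cdot j},\ \tfrac1d(I+S^\top S)^{-1}\Big).
$$
The output $w$ is a function of the conditioning variables and of independent randomness. Hence, conditionally on these,
$$
M^\top w-\bar\theta(w)\sim\mathcal N\Big(0,\ \tfrac{\|w\|^2}d(I+S^\top S)^{-1}\Big).
$$
It follows that
$$
\|M^\top w-\bar\theta(w)\|=O_P(n^{-1/2})\,\frac{\|w\|}{\sqrt d}\le O_P(n^{-1/2})\sqrt{\bar{\mathcal R}(w)}.
$$
The map $\theta\mapsto(L_{\rm wg}(\theta)+\|w\|^2/d)^{1/2}$ is Lipschitz with a constant independent of $w$. So $|\sqrt{\mathcal R(w)}-\sqrt{\bar{\mathcal R}(w)}|=O_P(n^{-1/2})\sqrt{\bar{\mathcal R}(w)}$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The norm needed for a given signal coefficient

Set
$$
A=I+S_0^\top S_0,\qquad \hat\theta_0=A^{-1}S_0^\top y_0,\qquad Q=S_1^\top S_1 .
$$
If $Q$ is singular, we interpret $\|v\|^2_{Q^{-1}}$ using the pseudoinverse for $v\in\operatorname{range}Q$, and as $+\infty$ otherwise. In particular, $Q=0$ when $m=0$.

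**Lemma 2.** Define
$$
c_n(\theta)=\frac{\|y_0-S_0\theta\|^2+\|\theta\|^2+\|A(\theta-\hat\theta_0)\|^2_{Q^{-1}}}{d-n}.
$$
Then
$$
\min\big\{\|w\|^2/d:\ X_0w=y_0,\ \bar\theta(w)=\theta\big\}=(1+o_P(1))\,c_n(\theta),
$$
uniformly in $\theta\in\mathbb R^k$. The constraints are infeasible exactly when $c_n(\theta)=\infty$.

**Proof.** Condition on the signals and labels. Let $r\le k$ be the rank of $S_1$, and let the $m\times r$ matrix $H$ have orthonormal columns spanning the range of $S_1$. Put $B=H^\top S_1$. Then $B$ has full row rank and $B^\top B=Q$. Define
$$
\tilde X=\begin{pmatrix}X_0\\H^\top X_1\end{pmatrix},\qquad
\tilde S=\begin{pmatrix}S_0\\B\end{pmatrix},\qquad
\Gamma=I+\tilde S\tilde S^\top .
$$
We have $\tilde S^\top\tilde S=S^\top S$ and $\tilde S^\top\tilde X=S^\top X$. The columns of $\tilde X$ are independent $\mathcal N(0,\Gamma/d)$ vectors. So $\tilde X=\Gamma^{1/2}Z/\sqrt d$ for a standard Gaussian $(n+r)\times d$ matrix $Z$, which has full row rank once $d\ge n+k$.

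A vector $w$ satisfies $X_0w=y_0$ exactly when $\tilde Xw=z$ for some $z=(y_0,t)$ with $t\in\mathbb R^r$. In that case $\theta=\bar\theta(w)$ is the ridge regression of $z$ on $\tilde S$, characterized by $\tilde S^\top(z-\tilde S\theta)=\theta$. With $e=t-B\theta$, this equation reads
$$
B^\top e=A(\theta-\hat\theta_0).
$$
Since $B^\top$ is injective, the map $t\mapsto\theta$ is a bijection from $\mathbb R^r$ onto $\{\theta:A(\theta-\hat\theta_0)\in\operatorname{range}Q\}$. Moreover, $\|e\|^2=\|A(\theta-\hat\theta_0)\|^2_{Q^{-1}}$. The optimal value of ridge regression is $z^\top\Gamma^{-1}z$, so
$$
z^\top\Gamma^{-1}z=\|z-\tilde S\theta\|^2+\|\theta\|^2=(d-n)\,c_n(\theta). \tag{6}
$$

The minimum of $\|w\|^2/d$ subject to $\tilde Xw=z$ is $\zeta^\top(ZZ^\top)^{-1}\zeta$, where $\zeta=\Gamma^{-1/2}z$. As $t$ varies, $\zeta$ stays in a subspace of dimension at most $k+1$ that does not depend on $Z$. Let $U$ be an orthonormal basis of this subspace. By (F2), (F1) and $d-n\to\infty$,
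$$
U^\top(ZZ^\top)^{-1}U=\frac{I+o_P(1)}{d-n}.
$$
The minimum is thus $(1+o_P(1))\|\zeta\|^2/(d-n)$, uniformly in $t$. Equation (6) completes the proof. ∎

**Lemma 3.** Under Assumption 1, $\min\{\bar{\mathcal R}(w):X_0w=y_0\}\to V(\rho,\kappa)$ in probability. In the setting of Theorem 1(c), the limit is $\mathrm{OPT}$.

**Proof.** By Lemma 2, the minimum equals $(1+o_P(1))\min_\theta\{L_{\rm wg}(\theta)+c_n(\theta)\}$. The law of large numbers gives $A/n\to\Sigma$ and $\hat\theta_0\to\theta_0$. It also gives
$$
\frac{\|y_0-S_0\theta\|^2+\|\theta\|^2}{d-n}\to\rho L_0(\theta),
$$
uniformly on compact sets. All these limits are in probability. The objective at $\hat\theta_0$ tends to $V(\rho,\infty)$. By (5), we may therefore restrict $\theta$ to a fixed ball. The remaining term of $c_n$ is $\|A(\theta-\hat\theta_0)\|^2_{Q^{-1}}/(d-n)$, and there are three cases.

- If $\kappa<\infty$, then $Q/m\to\Sigma'\succ0$. The term converges uniformly on the ball to $\kappa\|\Sigma(\theta-\theta_0)\|^2_{\Sigma'^{-1}}$.
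- If $\kappa=\infty$, the term vanishes at $\hat\theta_0$. For $m=0$ it is infinite elsewhere. For $m\ge1$ it is at least $\lambda_{\min}(A)^2\|\theta-\hat\theta_0\|^2/((d-n)\|Q\|)$. Since $\|Q\|=O_P(m)$, the coefficient of $\|\theta-\hat\theta_0\|^2$ tends to infinity in probability. The minimizer therefore tends to $\theta_0$, and the minimum tends to $V(\rho,\infty)$.
- In the setting of Theorem 1(c), we have $\rho=0$ and $\|Q^{-1}\|=O_P(1)$. The term is $O_P(n^2/d)=o_P(1)$ uniformly on the ball. ∎

### B.2 The empirical objective

**Lemma 4.** In the settings of Theorem 1, the following hold uniformly over $w\in\mathbb R^d$:
$$
\|Xw\|=O_P(\sqrt d)\Big(1+\sqrt{\bar{\mathcal R}(w)}\Big), \tag{7}
$$
$$
\Big|\sqrt{\hat{\mathcal R}(w)}-\sqrt{\bar{\mathcal R}(w)}\Big|=o_P(1)\Big(1+\sqrt{\bar{\mathcal R}(w)}\Big). \tag{8}
$$

**Proof.** Note that $T=O(d)$. Let $P$ project onto the range of $S$, and abbreviate $\bar\theta=\bar\theta(w)$. From (1),
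$$
PXw=S\bar\theta+S(S^\top S)^{-1}\bar\theta,\qquad (I-P)Xw=(I-P)\Xi w .
$$
We have $\|S\|=O_P(\sqrt T)$ and $\|S(S^\top S)^{-1}\|=O_P(T^{-1/2})$. Also $\|\Xi\|=O_P(1)$ by (F1). Together with (5), these bounds give (7).

Next, write $XX^\top-I=SM^\top MS^\top+E$, where
$$
E=SM^\top\Xi^\top+\Xi MS^\top+(\Xi\Xi^\top-I).
$$
Since $M^\top M\to I$, the matrix $SM^\top MS^\top$ has the same range as $S$, and its $k$ nonzero eigenvalues are of order $T$. Given $M$, the rows of $\Xi M$ are independent $\mathcal N(0,M^\top M/d)$ vectors, so $\|\Xi M\|=O_P(\sqrt{T/d})$. With (F1), this gives $\|E\|=O_P(T/\sqrt d)$. By (F3),
$$
\|\hat P-P\|=O_P(d^{-1/2}).
$$
Combining this bound with (7), (5) and the formula for $PXw$ yields
$$
\|\hat PXw-S\bar\theta\|=O_P(1)\Big(1+\sqrt{\bar{\mathcal R}(w)}\Big). \tag{9}
$$

The empirical second moments of $(s,y)$ on $I_g$ converge because $|I_g|\to\infty$. Hence, uniformly in $\theta$,
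$$
\Big|\Big(\frac1{|I_g|}\sum_{i\in I_g}(y_i-\theta^\top s_i)^2\Big)^{1/2}-\sqrt{L_g(\theta)}\Big|=o_P(1)(1+\|\theta\|).
$$
Take $\theta=\bar\theta$. Replacing $S\bar\theta$ by $\hat PXw$ changes the empirical root mean square by at most the left side of (9) divided by $\sqrt{|I_g|}$. Taking the maximum over groups and including the common term $\|w\|^2/d$ gives (8). ∎

### B.3 Conclusion

Part (a) follows from Lemmas 1 and 3.

For parts (b) and (c), let $w^*$ minimize $\bar{\mathcal R}$ subject to $X_0w=y_0$. By Lemma 3, $\bar{\mathcal R}(w^*)$ tends to the claimed limit. Apply (8) to both sides of $\hat{\mathcal R}(\hat w)\le\hat{\mathcal R}(w^*)$. This gives
$$
\bar{\mathcal R}(w^*)\le\bar{\mathcal R}(\hat w)\le\bar{\mathcal R}(w^*)+o_P(1).
$$
Since $\hat w$ is the output of a learner, Lemma 1 transfers the limit to $\mathcal R(\hat w)$.

Finally, discard the free examples and consider $m=0$. Then $\bar\theta(w)=\hat\theta_0$ for every interpolator, so the minimum-norm interpolator minimizes $\bar{\mathcal R}$. Lemmas 1 and 3, whose proofs do not use the number of labeled examples in each group, show that its risk tends to $V(\rho,\infty)$. ∎

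## Appendix C: Proof of Theorem 2

Here $S=S_0$ and $X=X_0$. Let $\delta=Xw-y_0$ and $\Delta=\bar\theta(w)-\hat\theta_0$. Equation (1) gives
$$
A\Delta=S^\top\delta. \tag{10}
$$

**Part (a).** By (10) and $S^\top S\preceq A$,
$$
\|\delta\|^2\ge\|P\delta\|^2=\|A\Delta\|^2_{(S^\top S)^{-1}}\ge\Delta^\top A\Delta .
$$
So $\bar\theta(w)$ lies in the ellipsoid $\{\theta:\|\theta-\hat\theta_0\|^2_{A/n}\le\tau\}$. In Hausdorff distance, this ellipsoid converges in probability to
$$
\{\theta:\|\theta-\theta_0\|_\Sigma^2\le\tau\}=\{\theta:L_0(\theta)-L_0(\theta_0)\le\tau\}.
$$
Thus $\bar{\mathcal R}(w)\ge W(\tau)-o_P(1)$, and Lemma 1 gives the lower bound.

For the upper bound, suppose that $d/n\to\infty$, and fix $\theta$ in the interior of the limiting ellipsoid. Let $w_\theta$ be the minimum-norm solution of $Xw=y_0+S(\theta-\theta_0)$. Its mean squared training error tends to $\|\theta-\theta_0\|^2_\Sigma<\tau$, and $\bar\theta(w_\theta)\to\theta$.

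Given $S$, we can write $X=(I+SS^\top)^{1/2}Z/\sqrt d$ with $Z$ standard Gaussian. By (F1), $\lambda_{\min}(XX^\top)\ge1-o_P(1)$. Hence $\|w_\theta\|^2/d=O_P(n/d)\to0$, and $\bar{\mathcal R}(w_\theta)\to L_{\rm wg}(\theta)$.

By (8) and Lemma 1, the constrained minimizer of $\hat{\mathcal R}$ has risk at most $L_{\rm wg}(\theta)+o_P(1)$. The infimum of $L_{\rm wg}$ over the interior of the ellipsoid is $W(\tau)$.

**Part (b).** Suppose that $\|s\|\le b$ almost surely. If $\delta$ has at most $\ell$ nonzero entries, then
$$
\|S^\top\delta\|\le b\|\delta\|_1\le b\sqrt\ell\,\|\delta\|.
$$
We have $\|y_0\|=O_P(\sqrt n)$ and $n<d$. So (7) and (10) give
$$
\|\Delta\|=O_P\Big(\frac{\sqrt{\ell d}}n\Big)\Big(1+\sqrt{\bar{\mathcal R}(w)}\Big).
$$
The prefactor is $o_P(1)$. On the event $\bar{\mathcal R}(w)\le L_{\rm wg}(\theta_0)$, it follows that $\bar\theta(w)=\theta_0+o_P(1)$. Whether or not this event occurs, we obtain $\bar{\mathcal R}(w)\ge L_{\rm wg}(\theta_0)-o_P(1)$. Lemma 1 completes the proof. ∎

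## Appendix D: Proof of Theorem 3

### D.1 The upper bound

By Theorem 1(b), the risk of minimum-norm interpolation tends to $L_{\rm wg}(\theta_0)$. Let $\theta_*$ minimize $L_{\rm wg}$. Write $r_0=y-\theta_0^\top s$ and $r_*=y-\theta_*^\top s$, and let $p_g$ be the group proportions. The normal equations for $\theta_0$ give
$$
\sum_gp_g\,\mathbb E_g[r_0(r_0-r_*)]=0 .
$$
Put $u_g=\sqrt{L_g(\theta_0)}$ and $u_*=\sqrt{\mathrm{OPT}}$. The Cauchy–Schwarz inequality yields $\sum_gp_g(u_g^2-u_gu_*)\le0$. Equivalently,
$$
\sum_gp_g\,(u_g-u_*/2)^2\le u_*^2/4 .
$$
Since $p_g\ge p$, each $u_g$ is at most $u_*(1+p^{-1/2})/2$. This proves part (a).

### D.2 Two problems with the same moments

Write $F=F(p)$. Choose $\sigma>0$ so small that
$$
\lambda:=\frac{\sigma^2F}{1+\sigma^2F}>(F-\varepsilon)\sigma^2 .
$$
Let $y$ be uniform on $\{\pm1\}$ and let $z$ be an independent standard normal. Put $\beta_g=0$ on the majority and $\beta_g=p^{-1/2}$ on the minority. The two base problems have signals
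$$
\text{problem 1: } s^\circ=y(1,1)+\sigma z(1,\beta_g),\qquad
\text{problem 2: } s^\circ=y(1,1)+\sigma z(\beta_g,1).
$$
All group second-moment matrices are positive definite. In both problems, $\mathbb E[s^\circ\mid y,g]=y(1,1)$, and the pooled within-cell covariance is
$$
C_*=\sigma^2\begin{pmatrix}1&\sqrt p\\\sqrt p&1\end{pmatrix}\succ0 .
$$
Also $\mathrm{OPT}\le\sigma^2$ in both, as we see by using only the feature whose noise is $\sigma z$.

Let $L^{(j)}$ be the minority loss in problem $j$, and let $c=\theta_1+\theta_2$. Then
$$
\begin{aligned}
\frac{L^{(1)}(\theta)+L^{(2)}(\theta)}2
&=(1-c)^2+\frac{\sigma^2}2\Big[\big(\theta_1+p^{-1/2}\theta_2\big)^2+\big(\theta_2+p^{-1/2}\theta_1\big)^2\Big]\\
&\ge(1-c)^2+\sigma^2Fc^2\ \ge\ \lambda .
\end{aligned} \tag{11}
$$
Hence the sets $\mathcal B_j=\{\theta:L^{(j)}(\theta)\ge\lambda\}$, for $j=1,2$, cover $\mathbb R^2$.

By the symmetry of the pooled moments, $\theta_0$ has equal coordinates. So (11) also gives $L_{\rm wg}(\theta_0)\ge\lambda>(F-\varepsilon)\mathrm{OPT}$, which is the claim made after Theorem 1.

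### D.3 A small random perturbation

The sampling fluctuations of the moments could still distinguish the two problems. To hide them, we replace the signal by
$$
s=Ks^\circ+b_{y,g},
$$
where $K$ is a $2\times2$ matrix and $b_{y,g}\in\mathbb R^2$ for each of the four cells $(y,g)$. The twelve entries of $K-I$ and of the vectors $b_{y,g}$ are drawn once, independently and uniformly from $[-\eta,\eta]$.

On each group, the $L^2$ norm of $s-s^\circ$ is at most $C\eta$, where $C$ depends only on $\sigma$ and $p$. By (5), the perturbed loss $L_g$ and the base loss $L_g^\circ$ satisfy
$$
\Big|\sqrt{L_g(\theta)}-\sqrt{L_g^\circ(\theta)}\Big|\le C'\eta\Big(1+\sqrt{L_g^\circ(\theta)}\Big)\qquad\text{for all }\theta .
$$
Because $\lambda>(F-\varepsilon)\sigma^2$, we can fix $\eta>0$ so small that every perturbation of problem $j$ has positive definite second moments, has $\mathrm{OPT}>0$, and satisfies
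$$
\theta\in\mathcal B_j\quad\Longrightarrow\quad L_{\rm wg}(\theta)\ge(F-\varepsilon)\,\mathrm{OPT}. \tag{12}
$$
Let $\mathbb P_j$ be the law of the whole experiment for base problem $j$, including the draw of $(K,b)$.

### D.4 A moment learner cannot distinguish the problems

Let $D\in\{0,1\}^{n\times4}$ indicate the cell of each example. Every vector with entries $\psi(y_i,g_i)$ is a linear combination of the columns of $D$. The output of a moment learner is therefore a randomized function of $(M,D,X^\top X,X^\top D)$.

*Step 1: only the moments of $S$ matter.* Suppose that $[D\ S]$ and $[D\ S']$ have the same Gram matrix. Then some orthogonal $n\times n$ matrix $O$ satisfies $OD=D$ and $OS=S'$. The matrix $OX=S'M^\top+O\Xi$ has the law of the inputs generated from $S'$. Moreover,
$$
(OX)^\top(OX)=X^\top X,\qquad (OX)^\top D=X^\top D.
$$
Given $(M,D,S)$, the law of the learner's output thus depends on $S$ only through $S^\top D$ and $S^\top S$.

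*Step 2: these moments have asymptotically the same law.* Let $\bar s^\circ_{y,g}$ be the sample cell means of the base signals, and let $\hat C$ be their pooled within-cell sample covariance. The perturbed signals have cell means $K\bar s^\circ_{y,g}+b_{y,g}$ and within-cell covariance $K\hat CK^\top$. So $S^\top D$ and $S^\top S$ are functions of $D$ and of
$$
Y=\Big(K\hat C^{1/2},\ \big(K\bar s^\circ_{y,g}+b_{y,g}\big)_{y,g}\Big)\in\mathbb R^{12}.
$$
Given the base sample, $Y$ is a linear image of $(K,b)$, which is uniform on a fixed box. In both problems, $\hat C\to C_*$ and $\bar s^\circ_{y,g}\to y(1,1)$ in probability. The linear map therefore converges in probability to the same invertible map in both problems.

The conditional law of $Y$ is then uniform on a parallelepiped that converges to a fixed nondegenerate parallelepiped. These uniform laws converge in total variation. The law of $D$ is the same in both problems, and $M$ is independent of $(D,Y)$. Hence the total variation distance between the laws of $(M,D,Y)$ under $\mathbb P_1$ and $\mathbb P_2$ tends to zero.

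*Step 3: conclusion.* By Steps 1 and 2, the laws of $M^\top w$ under $\mathbb P_1$ and $\mathbb P_2$ are at total variation distance $o(1)$. Since $\mathcal B_1\cup\mathcal B_2=\mathbb R^2$,
$$
\mathbb P_1(M^\top w\in\mathcal B_1)+\mathbb P_2(M^\top w\in\mathcal B_2)\ge1-o(1).
$$
We have $\mathcal R(w)\ge L_{\rm wg}(M^\top w)$. By (12), the probability that $\mathcal R(w)\ge(F-\varepsilon)\mathrm{OPT}$, averaged over $j$ and $(K,b)$, is at least $1/2-o(1)$. By the reverse Fatou lemma, the average of the upper limits of these probabilities is at least $1/2$. Some fixed $j$ and $(K,b)$ therefore have upper limit at least $1/2$, which proves part (b). ∎
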